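\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\LARGE\bf Continuous Decentralized Synthesis of Linear Time-Invariant
Biasing Attack Detectors Doubles the Communication on Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many signals linear time-invariant, innovation-driven
detectors of biasing attacks must exchange when each node designs its detector
from its own model and the communication network alone. The network is assumed
balanced: each observer sends as many scalar signals as it receives. For every
such pattern of links we construct observer networks on which centrally
designed detectors need no more signals than the observers do, while any
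decentralized synthesis that is continuous in the local data needs twice as
many at every node, whatever the order of the detectors. The obstruction is a
Stiefel--Whitney class. Discontinuous rules obey a weaker bound, which still
excludes the original count. Conversely, an explicit continuous decentralized
synthesis, which doubles each link and adds no new one, succeeds on every
stable, time-invariant, balanced observer network on which the attacks can be
tracked at all. The factor two is therefore exact.
\end{abstract}

\section{Introduction}

An adversary who captures a node of a distributed observer can add a bias to
its dynamics, and the network then spreads the bias. Deghat, Ugrinovskii,
Shames and Langbort~\cite{DUSL} showed that a second layer of filters, driven
by the innovations of the observers, can track such inputs. Their gains come
from coupled matrix inequalities. Ugrinovskii~\cite{U17,U20} replaced these
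with a setup step that depends only on the communication network, followed by
one Riccati equation per node. No node then needs to know the sensors of
another. In both designs the detectors exchange exactly as many signals as the
observers they protect.

The conditions of~\cite{U17} are only sufficient. One may hope that a better
choice of local equations would succeed whenever a centralized choice of gains
does. This paper shows that for linear time-invariant (LTI) detectors the hope
fails, and finds the extra communication that repairs it.

We consider balanced networks, in which observer $i$ sends $m_i$ scalar
signals and receives $m_i$. For every balanced pattern of links we construct a
plant, message matrices and a family of sensors for which the detector
of~\cite{U17} works with centrally chosen constant gains and a uniformly
bounded $H_\infty$ norm. On this family, a continuous decentralized synthesis
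must let detector $i$ send at least $2m_i$ signals (Theorem~\ref{T1}). This is
so for detectors of any order, even if all signals are broadcast. For two nodes
and a larger family of sensors, the bound extends to piecewise continuous rules
that exchange any fixed number of bits during the design (Theorem~\ref{T2}).
For arbitrary rules we obtain a weaker trade-off between those bits and the
signals (Theorem~\ref{T3}). Finally, $2m_i$ signals on the existing directed
links suffice for every stable LTI observer network that satisfies the
necessary rank condition (Theorem~\ref{T4}).

Design with limited model information was studied in~\cite{LD}, where the loss
is measured in quadratic cost. The recent paper~\cite{PL} measures the
conservatism that limited information causes in stability certificates. The
reliance of distributed feedback schemes on centralized design is pointed out
in~\cite{WFLM}. The decentralized observer design of~\cite{KLS} exchanges full
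state estimates. Closest in spirit is the finding in mathematical economics
that a stable adjustment process may need more messages than are needed to
describe its equilibrium~\cite{Jordan,MR}. Our starting point is the classical
fact that integral control requires the sign of the determinant of the
steady-state gain~\cite{Morari}. That sign forces one extra signal. To force
$m_i$ of them we use a characteristic class; vector bundles were used to rule
out continuous canonical forms in~\cite{Haz}. We know of no earlier exact bound
of this kind for observers or detectors.

Section~\ref{S2} describes the observers and the attacks, and Section~\ref{S3}
defines decentralized synthesis. The test networks are built in
Section~\ref{S4} and the lower bounds are proved in Section~\ref{S5}.
Section~\ref{S6} gives the matching design, and Section~\ref{S7} concludes.

\emph{Notation}: The symbols $'$ and $*$ denote the transpose and the conjugate
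transpose, $\|\cdot\|$ is the Euclidean or the induced norm, and
$L_2=L_2[0,\infty)$. The Laplace variable is $\sigma$. For two continuous
families of real invertible matrices, $U\simeq\tilde U$ means that they are
homotopic through such families. In particular, their determinants then have
the same sign.

\section{Biasing attacks on balanced observer networks}\label{S2}

We use the time-invariant case of the model in~\cite{U17}. The plant
$\dot x=Ax+Bw$, $x\in\mathbf R^n$, is observed by $N$ nodes. Node $i$ measures
$y_i=C_ix+D_iv_i$ and receives
$c_{ij}=W_{ij}\hat x_j+D_{ij}v_{ij}\in\mathbf R^{p_{ij}}$ from each neighbour
$j\ne i$. Let $\zeta_i$ be the vector of all its innovations $y_i-C_i\hat x_i$
and $c_{ij}-W_{ij}\hat x_i$. Under an attack $f_i$, its observer is
\[
\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+F_if_i .
\]
Stacking the errors $e_i=x-\hat x_i$ and the other signals gives
\begin{equation}\label{err}
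\dot e=\mathbf Ae-\mathbf L\zeta+\mathbf Bw-\mathbf Ff,\qquad
\zeta=Ge+\mathbf Dv .
\end{equation}
Here $\mathbf A,\mathbf L,\mathbf F,\mathbf D$ are block diagonal, and $(Ge)_i$
consists of $C_ie_i$ and the vectors $W_{ij}(e_i-e_j)$. We assume throughout
that $w,v\in L_2$ and that the observer network is stable, that is,
$\mathbf A-\mathbf LG$ is Hurwitz.

An attack is \emph{admissible} if the system
\begin{equation}\label{att}
\dot{\hat f}=-\nu,\qquad \nu=\hat f-f,\qquad \hat f(0)=0
\end{equation}
has $\nu\in L_2$. This is the input tracking model of~\cite{DUSL,U17} with
$G_i(s)=I$. It covers the biasing inputs considered there, including the
constant ones.

Each row of $W_{ij}$ will be called a \emph{channel} from $j$ to $i$. The
network is \emph{balanced} if the same number $m_i\ge1$ of channels enter and
leave each node $i$. Two-way networks with $p_{ij}=p_{ji}$ are balanced, and so
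are directed rings with links of equal width. The channels of a balanced
network can be partitioned into directed cycles, none of which visits a node
twice. We fix such a partition and number its cycles. Exactly $m_i$ of them
pass through node $i$.

\section{Problem Formulation}\label{S3}

A detector at node $i$ is an LTI system of any finite order,
\begin{equation}\label{det}
\begin{bmatrix}\dot\mu_i\\ s_i\\ \varphi_i\end{bmatrix}
=\Theta_i\begin{bmatrix}\mu_i\\ \bar s_i\\ \zeta_i\end{bmatrix}.
\end{equation}
It transmits $s_i\in\mathbf R^{k_i}$ and receives a list
$\bar s_i\in\mathbf R^{l_i}$ of entries of the vectors $s_j$, $j\neq i$. The
numbers $k_i$ and these lists form the \emph{wiring}. In the lower bounds the
wiring need not follow the observer graph, and a signal sent to several nodes
is counted once.

As in~\cite{DUSL,U17}, the detectors see the observers only through the
innovations. This restriction matters: a detector that could also read
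$\hat x_i$ could reconstruct $F_if_i$ from the observer equation.

With $\zeta=0$, the detector network has the form
$\dot\mu=\mathcal A\mu+\mathcal Es$, $s=\mathcal S\mu+\mathcal Ts$. We call it
\emph{stable} if $\mathcal T$ has spectral radius less than one and
\[
\mathcal A_{\rm cl}=\mathcal A+\mathcal E(I-\mathcal T)^{-1}\mathcal S
\]
is Hurwitz. The first condition holds automatically when there are no algebraic
loops. The detectors \emph{solve the detection problem} if their network is
stable and $\varphi-f\in L_2$ for all admissible attacks, disturbances and
initial conditions.

With the model (\ref{att}) and constant gains, the detector of~\cite{U17} is
the following case of (\ref{det}):
\begin{equation}\label{src}
\begin{aligned}
\dot{\hat e}&=(\mathbf A-\mathbf LG)\hat e-\mathbf F\varphi
 +\bar{\mathbf L}(\zeta-G\hat e),\\
\dot\varphi&=\check{\mathbf L}(\zeta-G\hat e).
\end{aligned}
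\end{equation}
The gains $\bar{\mathbf L},\check{\mathbf L}$ are block diagonal. Node $j$
transmits the vectors $W_{ij}\hat e_j$, so $k_j=m_j$.

A \emph{decentralized synthesis} consists of a wiring and, for each $i$, a rule
that maps the local data $(A,B,C_i,D_i,F_i,L_i)$ to $\Theta_i$. The wiring and
the rules may depend in any way on the whole communication network, which
allows for the setup step of~\cite{U17}. A rule is \emph{continuous} on a set
of data if the order of the detector is constant there and $\Theta_i$ is
continuous. The problem is to find the smallest $k_i$ with which such a
synthesis succeeds whenever (\ref{src}) succeeds with centrally chosen gains.

\section{A family of test networks}\label{S4}

Fix a graph and balanced link widths $p_{ij}$. Let the plant have one state
coordinate per channel, and let each channel transmit its own coordinate. Let
$P_j$, $Q_j$ and $R_j$ be the matrices that select, respectively, the channels
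entering $j$, those leaving $j$, and all the others. The rows of $P_j$ and
$Q_j$ are ordered by cycle number. Note that $P_jQ_j'=0$. Take
\[
A=-I,\quad B=F_j=I,\quad \mathbf D=I,\quad
C_j=\begin{bmatrix}Q_j-X_jP_j\\ R_j\end{bmatrix}.
\]
The only private parameter of node $j$ is the $m_j\times m_j$ matrix $X_j$,
with $\|X_j\|\le2$. Each node has $n$ innovations. Listing them by coordinate,
we have
\begin{equation}\label{G}
\begin{aligned}
(Ge)_j&=e_j-P_j'P_j\eta-Q_j'X_jP_je_j,\\
\eta&=\textstyle\sum_lQ_l'Q_le_l .
\end{aligned}
\end{equation}
It follows that
\[
\|(I-G)e\|^2\le\textstyle\sum_j(\|Q_je_j\|^2+4\|P_je_j\|^2)\le4\|e\|^2 .
\]
We take $L_j=\frac12I$. Then $\mathbf A-\mathbf LG=-\frac32I+\frac12(I-G)$ is
Hurwitz for all choices of the $X_j$.

Now single out a node $i$, and write $m=m_i$, $X=X_i$ and
$\Xi=\sum_{j\ne i}Q_j'X_jP_j$. We consider only networks in which $\Xi$ is
nilpotent. The \emph{return matrix} of the other nodes is
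\[
Y=P_i(I-\Xi)^{-1}Q_i' .
\]
The network is called \emph{regular} if, in addition, $H=(I-XY)^{-1}$ exists.
For $N=2$ and $i=1$ we always have $\Xi^2=0$ and $Y=X_2$.

For $\beta\in\{0,1\}^m$, let each $X_j$, $j\ne i$, be diagonal. Its entry is
$\beta_l$ on the $l$th cycle through $i$, and $0$ on cycles that miss $i$. Then
$\|\Xi\|\le1$, $\Xi^N=0$ and $Y=\diag(\beta)$. The \emph{test family}
$\mathcal F_i$ consists of these networks $(X,\beta)$ for which $I-XY$ is
orthogonal. They present no difficulty to a central designer.

\begin{lemma}\label{L1}
On a regular network, (\ref{src}) solves the detection problem with suitable
constant gains. On $\mathcal F_i$ the gains can be chosen continuous in $X$,
and so that they and the $H_\infty$ norm from $(w,v,\nu)$ to $\varphi-f$ are
bounded in terms of $N$ alone.
\end{lemma}

\begin{proof}
Take $\mathbf L+\bar{\mathbf L}=-\check{\mathbf L}=K$, with $K$ block diagonal.
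The variables $z=e-\hat e$ and $\omega=z+\hat f-\varphi$ satisfy
\begin{align*}
\dot\omega&=-\omega+\mathbf Bw,\\
\dot z&=-KGz-\omega-Kv+\mathbf Bw+\nu,
\end{align*}
and $\varphi-f=z-\omega+\nu$. It suffices to bound $(\sigma I+KG)^{-1}$ for
$\mathrm{Re}\,\sigma\ge0$. Let $K_j=\Lambda_j(I+Q_j'X_jP_j)$, where
$\Lambda_j=I$ for $j\ne i$ and $\Lambda_i=I-Q_i'Q_i+\varepsilon Q_i'HQ_i$.
Forming $\eta$ from $z$ as in (\ref{G}), we get
\[
(KGz)_j=\Lambda_j(z_j-P_j'P_j\eta-Q_j'X_jP_j\eta).
\]
In the system $\dot z=-KGz$, the coordinates $R_jz_j$ therefore decay at unit
rate, and $P_jz_j$ follows $P_j\eta$ through the lag $1/(1+\sigma)$. The
remaining coordinates, $q=Q_i\eta$ and $\eta^-=\eta-Q_i'q$, obey
\[
\dot q=-\varepsilon H(q-XP_i\eta^-),\qquad
\dot\eta^-=-\eta^-+\Xi(\eta^-+Q_i'q).
\]
The second system is stable. Its transfer function from $q$ to $P_i\eta^-$ is
$Y(\sigma)=P_i((1+\sigma)I-\Xi)^{-1}\Xi Q_i'$, and $Y(0)=Y$. Hence
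$\|Y-Y(\sigma)\|\le c|\sigma|$ on $\mathrm{Re}\,\sigma\ge0$ for some $c>0$.
Eliminating $\eta^-$ leaves the matrix
\[
(\sigma+\varepsilon)I+\varepsilon HX(Y-Y(\sigma)).
\]
For $\varepsilon=1/(4c\|H\|)$ the second term has norm at most
$|\sigma+\varepsilon|/2$. The matrix is thus invertible on
$\mathrm{Re}\,\sigma\ge0$, with inverse of norm at most $2/\varepsilon$. This
proves stability.

On $\mathcal F_i$ we have $\|H\|=1$ and
$\|((1+\sigma)I-\Xi)^{-1}\|\le N$. Also
$Y(\sigma)=\diag(\beta_l(1+\sigma)^{-\ell_l})$, where $\ell_l<N$ is the number
of other nodes on the $l$th cycle. So $c=N$ and $\varepsilon=1/(4N)$ will do,
and all the bounds depend only on $N$.
\end{proof}

\section{Lower bounds for decentralized synthesis}\label{S5}

Suppose that arbitrary detectors (\ref{det}) solve the problem on a regular
network. We first identify one of their steady-state gains. Given
$a\in\mathbf R^m$, put
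\[
\eta=(I-\Xi)^{-1}Q_i'Ha,\qquad e_j=(P_j'P_j+Q_j'Q_j)\eta .
\]
Then $Q_i\eta=Ha$, $P_i\eta=YHa$, and $Q_j\eta=X_jP_j\eta$ for $j\ne i$. By
(\ref{G}), without disturbances, $\zeta_i=Q_i'a$ and $\zeta_j=0$ for $j\ne i$.
This $e$ is an equilibrium of (\ref{err}) under the constant attack
$f=-e-\frac12\zeta$. Hence $\varphi_j\to-e_j$ for $j\ne i$, and
\[
o:=-Q_i\textstyle\sum_{j\ne i}P_j'P_j\varphi_j\;\to\;Q_i\eta=Ha .
\]
So the steady-state gain from $a$, which enters only at node $i$, to $o$, which
is read only at the other nodes, equals $H$.

Write $k=k_i$. Let $\xi_2$ collect all $\mu_j,s_j$ with $j\ne i$, and put
$\xi=(\mu_i,s_i,\xi_2)$, $d_1=\dim\mu_i$, $d_2=\dim\xi_2$. The steady-state
equations are
\[
\mathcal R_0\begin{bmatrix}\xi\\a\end{bmatrix}
=\begin{bmatrix}0\\o\end{bmatrix},\qquad
\mathcal R_0=\begin{bmatrix}\mathcal Z&\mathcal B\\ \mathcal C&0\end{bmatrix},
\]
where $\mathcal Z$ is
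$\left[\begin{smallmatrix}\mathcal A&\mathcal E\\
\mathcal S&\mathcal T-I\end{smallmatrix}\right]$
with rows and columns reordered alike, and
$-\mathcal C\mathcal Z^{-1}\mathcal B=H$. We reduce $\mathcal R_0$ in two ways.

The first reduction uses stability. In a block $LDU$ factorization, the
off-diagonal blocks of the outer factors can be scaled to zero. Hence
$\mathcal R_0\simeq\diag(\mathcal Z,H)$ and, up to the reordering,
$\mathcal Z\simeq\diag(\mathcal A_{\rm cl},\mathcal T-I)$. The last matrix is
Hurwitz, and so is every matrix on the segment joining it to $-I$. Therefore
\begin{equation}\label{red1}
\mathcal R_0\simeq\diag(-I,H).
\end{equation}
All these deformations are continuous in the detector coefficients, so
(\ref{red1}) holds for continuous families.

The second reduction uses the wiring. The other nodes see neither $\mu_i$ nor
$a$. Moving the columns of $a$ next to those of $\mu_i$ thus turns
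$\mathcal R_0$ into
\[
\mathcal R=\begin{bmatrix}M_1&J\\0&M_2\end{bmatrix}.
\]
The matrix $M_1$ is $(d_1+k)\times(d_1+m)$ and depends only on $\Theta_i$. The
matrix $J$ vanishes outside the $k+l_i$ columns of $s_i$ and $\bar s_i$, and
these columns depend only on $\Theta_i$. The matrix $M_2$ is
$(d_2+m)\times(k+d_2)$ and depends only on the other detectors.

Since $\mathcal R$ is invertible, $M_1$ is injective and $M_2$ is surjective.
In particular $r:=k-m\ge0$, so the count $k_i=m_i$ of Lemma~\ref{L1} is optimal
for centralized design. Choose invertible $T$, depending only on $M_1$, and
$V$, depending only on $M_2$, with
$TM_1=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and
$M_2V=[\,0\;\;I\,]$. Then
\begin{equation}\label{red2}
\begin{bmatrix}T&0\\0&I\end{bmatrix}\mathcal R
\begin{bmatrix}I&0\\0&V\end{bmatrix}
=\begin{bmatrix}I&\star&\star\\0&\Sigma&\star\\0&0&I\end{bmatrix},
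\quad \Sigma=T_0JV_0 ,
\end{equation}
where $T_0$ consists of the last $r$ rows of $T$ and $V_0$ of the first $r$
columns of $V$.

By (\ref{red1}) and (\ref{red2}), the $m\times m$ matrix $H$ can be deformed,
up to identity blocks and locally determined factors, into the $r\times r$
matrix $\Sigma$. Reflections do not allow this when $r<m$. Let
\[
\mathcal O=\{I\}\cup\{I-2uu':\,u\in\mathbf R^m,\ \|u\|=1\}.
\]
The next lemma is a form of the classical fact that the reflections are
homologically essential in the orthogonal group~\cite[Ch.~IV]{SE}. Its proof
uses only the basic properties of Stiefel--Whitney classes~\cite{MS}.

\begin{lemma}\label{L2}
Suppose that $\diag(I,\Delta)\simeq U_1\diag(I,\Sigma(\Delta))U_2$ as families
over $\Delta\in\mathcal O$, where $U_1,U_2$ are constant and $\Sigma$ is
$r\times r$. Then $r\ge m$.
\end{lemma}

\begin{proof}
Since $\det\Delta$ takes both signs on $\mathcal O$, we have $r\ge1$. Restrict
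to the reflections, which form the projective space $\mathbf{RP}^{m-1}$. A
family of invertible matrices over this space defines a vector bundle over
$\mathbf{RP}^{m-1}\times S^1$: use it to glue the two ends of the trivial
bundle over $\mathbf{RP}^{m-1}\times[0,1]$. Homotopy and constant conjugation
preserve the isomorphism class of this bundle.

The right-hand family is conjugate to $\diag(I,\Sigma)U_2U_1$. The constant
$U_2U_1$ can be joined to $\diag(1,\dots,1,\pm1)$, and the sign can be absorbed
in $\Sigma$. The bundle is thus the sum of a trivial bundle and one of rank
$r$. Its Stiefel--Whitney classes vanish above degree $r$.

The reflection $I-2uu'$ acts as $-1$ on the line through $u$ and as the
identity on its complement. So the left-hand family gives, up to a trivial
summand, $(\mathsf L\otimes\mathsf M)\oplus\mathsf L^\perp$. Here $\mathsf L$
is the tautological line bundle of $\mathbf{RP}^{m-1}$ and $\mathsf M$ is the
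M\"obius bundle of $S^1$. The mod~2 cohomology ring of the base is
$\mathbf Z_2[\mathsf x,\mathsf t]/(\mathsf x^m,\mathsf t^2)$, where $\mathsf x$
and $\mathsf t$ are the first classes of $\mathsf L$ and $\mathsf M$. By the
Whitney product formula, the total class is
\[
(1+\mathsf x+\mathsf t)(1+\mathsf x)^{-1}
=1+\mathsf t(1+\mathsf x+\dots+\mathsf x^{m-1}).
\]
Its term of degree $m$ is $\mathsf t\mathsf x^{m-1}\ne0$. Hence $r\ge m$.
\end{proof}

It remains to dispose of the factor $T$. Here we use the fact that node $i$
does not know the other sensors.

\begin{lemma}\label{L3}
Fix the wiring, and let $\Theta_i$ be a continuous function of $X$ on a compact
convex set $\mathcal X$. Suppose there are two fixed choices of the sensors and
detectors at the other nodes, with return matrices $Y^0$ and $Y^1$, such that:

(a) with the first choice, the network is regular and the detection problem is
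solved for every $X\in\mathcal X$;

(b) with the second, the problem is solved for every $X=X(\Delta)$, where
$X(\cdot):\mathcal O\to\mathcal X$ is continuous and
$I-X(\Delta)Y^1=\varepsilon\Delta$ for a constant $\varepsilon>0$.

Then $k_i\ge2m$.
\end{lemma}

\begin{proof}
The matrix $M_1(X)$ is the same for both choices. By (a) it is injective on all
of $\mathcal X$. The orthogonal complements of its ranges form a vector bundle
over a contractible space, so they have a continuous basis. Append this basis
to the columns of $M_1(X)$ and invert. This gives a choice of $T(X)$ that is
continuous on $\mathcal X$. By convexity, $T(X(\Delta))$ is homotopic to a
constant.

Now use the second choice. The matrix $V$ is constant and
$H=\Delta/\varepsilon$. Scale the starred blocks of (\ref{red2}) to zero and
compare with (\ref{red1}). After constant permutations and scalings are
absorbed in $U_1,U_2$, this is the hypothesis of Lemma~\ref{L2}. Hence
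$k_i-m\ge m$.
\end{proof}

\begin{theorem}\label{T1}
Consider any balanced pattern of links and any node $i$. Suppose a
decentralized synthesis of LTI detectors (\ref{det}) solves the detection
problem on $\mathcal F_i$, and the rule of node $i$ is continuous on
$\|X_i\|\le2$. Then
\[
k_i\ge2m_i .
\]
In particular, a continuous decentralized synthesis that succeeds on all the
families $\mathcal F_i$ obeys this bound at every node.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L3} with $\mathcal X=\{X:\|X\|\le2\}$. For (a) take $\beta=0$,
so that $I-XY^0=I$. For (b) take $\beta=(1,\dots,1)$ and $X(\Delta)=I-\Delta$,
so that $I-X(\Delta)Y^1=\Delta$. All these networks belong to $\mathcal F_i$.
\end{proof}

A practical design procedure may branch, and the nodes may talk briefly before
choosing their gains. Let them run a deterministic protocol of at most $b$
bits, after which each $\Theta_j$ is a function of the local data and the
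transcript. The wiring remains fixed.

Call the rule of node $i$ \emph{piecewise continuous} if every $X$ in a dense
subset of the ball has a neighbourhood with two properties. On it, the bits
that node $i$ sends depend only on the preceding bits. Also, $\Theta_i$ is
continuous on it for each transcript. Semialgebraic rules of bounded order are
piecewise continuous.

\begin{theorem}\label{T2}
Let $N=2$, $m_1=m_2=m$, and let $b$ be finite. Suppose the resulting detectors
(\ref{det}) solve the problem whenever $\|X_1\|,\|X_2\|\le2$ and $I-X_1X_2$ is
invertible. If the rule of node~1 is piecewise continuous, then $k_1\ge2m$.
\end{theorem}

\begin{proof}
Choose $\bar X$ with $\|\bar X-I\|<1/4$ and with a neighbourhood $\mathcal U$
as above. For $X_1\in\mathcal U$ the transcript depends only on $X_2$. For all
real $\theta$ near $1$, the point $\bar X/\theta$ is interior to $\mathcal U$
and $\|\theta\bar X^{-1}\|\le2$. Two such values $\theta_0\ne\theta_1$ give the
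same transcript for $X_2=Y^0=\theta_0\bar X^{-1}$ and for
$X_2=Y^1=\theta_1\bar X^{-1}$. Put
\[
X(\Delta)=(I-\varepsilon\Delta)\bar X/\theta_1,\qquad
\mathcal X=\{X(\Delta):\|\Delta\|\le1\}.
\]
Then $I-X(\Delta)Y^1=\varepsilon\Delta$, and
\[
I-X(\Delta)Y^0=(1-\theta_0/\theta_1)I+\varepsilon(\theta_0/\theta_1)\Delta .
\]
For small $\varepsilon>0$ the last matrix is invertible and
$\mathcal X\subset\mathcal U$. Lemma~\ref{L3} applies.
\end{proof}

By Lemma~\ref{L1}, each network in Theorem~\ref{T2} has a centrally designed
detector with $k_1=k_2=m$.

For rules with no regularity at all, we can still take determinants in
(\ref{red1}) and (\ref{red2}). We use Forster's theorem~\cite{Forster}: a real
matrix whose $(\alpha,\beta)$ entry has sign $(-1)^{\alpha'\beta}$, for
$\alpha,\beta\in\{0,1\}^m$, has rank at least $2^{m/2}$.

\begin{theorem}\label{T3}
Consider any balanced pattern of links. Let node $i$ exchange at most $b$ bits
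with the other nodes, which may pool their data, and let all rules be
arbitrary. If the resulting detectors (\ref{det}) solve the problem on
$\mathcal F_i$, then
\begin{equation}\label{trade}
2^b\binom{k_i+l_i}{k_i-m_i}\ge2^{m_i/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $X=2\,\diag(\alpha)$, $\alpha\in\{0,1\}^m$. Every pair $(X,\beta)$ is in
$\mathcal F_i$, and $\det H=(-1)^{\alpha'\beta}$. The pairs $(\alpha,\beta)$
with a given transcript form a product set. On this set, $d_1$, $T$ and the
$k+l_i$ relevant columns of $J$ depend only on $\alpha$, while $d_2$ and $V$
depend only on $\beta$. By (\ref{red1}) and the column move,
\[
\mathrm{sign}\det\mathcal R=(-1)^{d_1+(m+1)(k+d_2)}(-1)^{\alpha'\beta}.
\]
By (\ref{red2}), $\det\Sigma=\det T\det\mathcal R\det V$, with $\det\Sigma=1$
if $r=0$. Hence there are signs $\epsilon_1(\alpha),\epsilon_2(\beta)$ such
that $\epsilon_1\epsilon_2\det\Sigma$ has sign $(-1)^{\alpha'\beta}$.

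The matrix $\Sigma$ is the product of an $r\times(k+l_i)$ matrix depending on
$\alpha$ and a $(k+l_i)\times r$ matrix depending on $\beta$. By the
Cauchy--Binet formula, the array $\epsilon_1\epsilon_2\det\Sigma$ has rank at
most $\binom{k+l_i}{r}$. Extend these arrays by zero, add them over the at most
$2^b$ transcripts, and apply Forster's theorem.
\end{proof}

\begin{remark}
Keeping $k_i=m_i$ requires $b\ge m_i/2$. For $b=0$, every rule needs $k_i>m_i$.
This is the full factor two when $m_i=1$, and four networks then witness it.
For any $m_i$ and $b=0$ we also get $\max(k_i,l_i)>1.08\,m_i$. Otherwise the
binomial coefficient in (\ref{trade}) would be at most
$(27\mathrm e)^{0.08m_i}<2^{m_i/2}$.
\end{remark}

\begin{remark}
Theorems~\ref{T1} and~\ref{T3} do not depend on exact tracking. They hold for
stable detectors whose steady-state gain $\tilde H$ from $a$ to $o$ satisfies
$\|\tilde H-H\|<1$. Indeed, $H$ is orthogonal, so the segment from $\tilde H$
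to $H$ consists of invertible matrices.
\end{remark}

\begin{remark}
The gains in~\cite{U17} vary with time. If they converge and the detector
network is uniformly exponentially stable, then the limiting network is stable
and has the same steady-state gain. Theorem~\ref{T3} applies to the limits. So
no choice of weights or attack model, and no other local design with convergent
gains and the same number of signals, covers $\mathcal F_i$. We make no claim
about nonlinear or persistently time-varying detectors, which can multiplex
several signals on one channel.
\end{remark}

\section{Design of attack detectors on doubled links}\label{S6}

We return to a general balanced network (\ref{err}). The plant may be unstable,
and the matrices $C_i,F_i,W_{ij}$ are arbitrary. The condition
\begin{equation}\label{rank}
\mathbf Ae=\mathbf Ff,\quad Ge=0\quad\Longrightarrow\quad e=0,\ f=0
\end{equation}
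excludes an invariant zero at the origin; compare the detectability analysis
in~\cite{DUSL}. It is necessary for any detector driven by the innovations.
Indeed, a nonzero solution $(e,f)$ must have $f\ne0$, since
$\mathbf A-\mathbf LG$ is invertible. The constant attack $f$ with initial
error $e$ then gives $\zeta\equiv0$, as does the attack-free run with zero
error.

Our detector solves the steady-state form of (\ref{err}) for $(e,f)$. Node $j$
keeps an estimate $\chi_j=(\hat e_j,\varphi_j)$ and forms the local residual
\[
\frac{1}{1+\|S_j\|}\left(S_j\chi_j-
\begin{bmatrix}L_j\zeta_j\\ y_j-C_j\hat x_j\end{bmatrix}\right),\quad
S_j=\begin{bmatrix}A&-F_j\\C_j&0\end{bmatrix}.
\]
For a channel $c$ from $j$ to $i$, let $W_c$ be its row and $\zeta_c$ its
innovation. Node $j$ sends $W_c\hat e_j$, and node $i$ forms the channel
residual
\[
\rho_c=W_c(\hat e_i-\hat e_j)-\zeta_c .
\]
Write the vector of all residuals as $\rho=\mathcal M\chi-\mathcal K\zeta$.
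Condition (\ref{rank}) says that $\mathcal M$ is injective. Let $\mathcal W$ be
the matrix of the map $e\mapsto(W_{ij}(e_i-e_j))_{ij}$, and put
\[
\kappa=4N(1+\|\mathcal W\|^2).
\]
Then $\|\mathcal M\|^2\le\kappa/(4N)$.

The standard least-squares flow $\dot\chi=-\mathcal M'\rho$ would be stable. It
requires both ends of channel $c$ to know $\rho_c$, however, and there may be
no link in the reverse direction. We replace the channel residuals by running
sums passed forward around the cycles. Summing around a ring is a familiar
device; the point here is that the partial sums can take the place of the
individual residuals without loss of stability.

Number the channels of a cycle consecutively as $1,\dots,\ell$, and let channel
$c$ carry one more signal $\lambda_c$, given by
\begin{equation}\label{lam}
\dot\lambda_1=\kappa(\rho_\ell-\lambda_\ell),\qquad
\lambda_{c+1}=\lambda_c-\rho_c\quad(c<\ell).
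\end{equation}
The node at which channel $c$ ends knows $\lambda_c$ and $\rho_c$, and it is
the node at which the next channel starts. So (\ref{lam}) can be implemented,
and both ends of channel $c$ know $\lambda_c$. Let $\lambda$ be the vector
$\rho$ with every $\rho_c$ replaced by $\lambda_c$, and set
\begin{equation}\label{flow}
\dot\chi=-\mathcal M'\lambda .
\end{equation}
The equation for $\chi_j$ involves only $S_j$, the local residual of node $j$,
and $W_c,\lambda_c$ for the channels at $j$. As in~\cite{U17}, the design has
two steps. The cycles and $\kappa$ are computed from the communication network,
and everything else is local and continuous in the local data.

\begin{theorem}\label{T4}
Let the observer network (\ref{err}) be balanced and stable. The detectors
(\ref{lam}), (\ref{flow}) are given by a continuous decentralized synthesis.
They send $2p_{ij}$ signals on each link from $j$ to $i$ and use no other
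links, so $k_i=2m_i$. If (\ref{rank}) holds, they solve the detection problem,
with a finite $H_\infty$ norm from $(w,v,\nu)$ to $\varphi-f$. If (\ref{rank})
fails, no detector driven by the innovations tracks all admissible attacks.
\end{theorem}

\begin{proof}
Only stability and tracking under (\ref{rank}) remain to be shown. The signals
$W_c\hat e_j$ and the first signal $\lambda_1$ of each cycle depend only on
states. Hence there is no algebraic loop. On a cycle,
$\lambda_c=\lambda_1-\sum_{d<c}\rho_d$, and so
$\dot\lambda_1=\kappa(\sum_d\rho_d-\lambda_1)$. The transfer function
$\Lambda(\sigma)$ from $\rho$ to $\lambda$ is therefore the identity on the
local residuals, and on each cycle it is given by
\[
\lambda_c=\sum_{d\ge c}\rho_d-h(\sigma)\sum_d\rho_d,\qquad
h(\sigma)=\frac{\sigma}{\sigma+\kappa}.
\]
For $\mathrm{Re}\,\sigma\ge0$ we have $|h|\le\min(1,|\sigma|/\kappa)$. Since
$\ell\le N$, it follows that $\|\Lambda(\sigma)\|\le2N$. For complex $\rho_c$
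we also have the identity
\[
\mathrm{Re}\sum_c\rho_c^*\sum_{d\ge c}\rho_d
=\frac12\sum_c|\rho_c|^2+\frac12\Big|\sum_c\rho_c\Big|^2 .
\]
Consequently
\begin{equation}\label{pos}
\mathrm{Re}\,\rho^*\Lambda(\sigma)\rho\ge\tfrac12\|\rho\|^2
\quad\text{if }\mathrm{Re}\,\sigma\ge0,\ |\sigma|\le\kappa/2 .
\end{equation}

Suppose the detector network has an eigenvalue $\sigma$ with
$\mathrm{Re}\,\sigma\ge0$. The $\chi$-part of its eigenvector is nonzero, since
otherwise $\sigma\lambda_1=-\kappa\lambda_1$ on every cycle and the eigenvector
vanishes. Thus $\rho=\mathcal M\chi\ne0$, and
\[
\sigma\|\chi\|^2=-\rho^*\Lambda(\sigma)\rho .
\]
Taking moduli gives $|\sigma|\le2N\|\mathcal M\|^2\le\kappa/2$. Taking real
parts and using (\ref{pos}) then gives $\mathrm{Re}\,\sigma<0$, a
contradiction. The detector network is stable.

For tracking, let $\mathcal H=\mathbf A-\mathbf LG$ and
$\tilde e=e-\mathcal H^{-1}\mathbf F\hat f$. By (\ref{err}) and (\ref{att}),
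\[
\dot e=\mathcal H\tilde e+\mathbf Bw-\mathbf{LD}v+\mathbf F\nu,\qquad
\dot{\tilde e}=\dot e+\mathcal H^{-1}\mathbf F\nu .
\]
As $\mathcal H$ is Hurwitz, $\tilde e$ and $\dot e$ are in $L_2$. Put
$\chi^\circ_j=(e_j,\hat f_j)$. Then $\dot\chi^\circ\in L_2$. The entries of
$\rho^\circ=\mathcal M\chi^\circ-\mathcal K\zeta$ are constant multiples of
those of $\dot e-\mathbf Bw-\mathbf F\nu$ and of $\mathbf Dv$, so
$\rho^\circ\in L_2$. The error $\tilde\chi=\chi-\chi^\circ$ satisfies
\[
\dot{\tilde\chi}=-\mathcal M'\lambda-\dot\chi^\circ,\qquad
\rho=\mathcal M\tilde\chi+\rho^\circ,
\]
together with (\ref{lam}). This is the stable system above with $L_2$ inputs.
Hence $\varphi-f=(\varphi-\hat f)+\nu\in L_2$. Every map used here is a stable
LTI system, so the $H_\infty$ norm is finite.
\end{proof}

\begin{remark}
A strongly connected network that is not balanced can be made so by appending
zero rows to the matrices $W_{ij}$, because every channel lies on a directed
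cycle. Theorem~\ref{T4} then gives a decentralized synthesis on the existing
links. We do not claim that its signal count is optimal in that case.
\end{remark}

\section{Conclusion}\label{S7}

On balanced networks, a continuous decentralized synthesis of LTI attack
detectors can succeed wherever centralized synthesis does. In the worst case it
needs exactly twice as many signals as the detector of~\cite{U17}, at every
node. The extra signals carry nothing that is needed to describe the steady
state. They are needed to make it stable without knowledge of the other
sensors. The exact count for arbitrary discontinuous rules, and for unbalanced
networks, remains open.

\begin{thebibliography}{99}

\bibitem{DUSL} M.~Deghat, V.~Ugrinovskii, I.~Shames and C.~Langbort,
``Detection and mitigation of biasing attacks on distributed estimation
networks,'' \emph{Automatica}, vol.~99, 2019; arXiv:1810.04301. Conference
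version: arXiv:1609.05300.

\bibitem{U17} V.~Ugrinovskii, ``Robust detection of biasing attacks on
misappropriated distributed observers via decentralized $H_\infty$
synthesis,'' arXiv:1709.07544, 2017.

\bibitem{U20} V.~Ugrinovskii, ``Distributed $H_\infty$ estimation resilient to
biasing attacks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020;
arXiv:1906.07023.

\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for
linear quadratic control and their limitations,'' \emph{IEEE Trans. Autom.
Control}, vol.~55, 2010.

\bibitem{PL} X.~Peng and F.~Liu, ``Information-induced conservatism frontier of
distributed stability certificates,'' arXiv:2610.29757, 2026.

\bibitem{WFLM} L.~Wang, D.~Fullmer, F.~Liu and A.~S.~Morse, ``Distributed
control of linear multi-channel systems,'' arXiv:1909.11823, 2019.

\bibitem{KLS} T.~Kim, C.~Lee and H.~Shim, ``Completely decentralized design of
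distributed observer for linear systems,'' \emph{IEEE Trans. Autom. Control},
vol.~65, 2020.

\bibitem{Jordan} J.~S.~Jordan, ``The informational requirements of local
stability in decentralized allocation mechanisms,'' in T.~Groves, R.~Radner and
S.~Reiter (eds.), \emph{Information, Incentives, and Economic Mechanisms},
Univ. of Minnesota Press, 1987.

\bibitem{MR} K.~Mount and S.~Reiter, ``On the existence of a locally stable
dynamic process with a statically minimal message space,'' in the same volume
as~\cite{Jordan}.

\bibitem{Morari} M.~Morari, ``Robust stability of systems with integral
control,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.

\bibitem{Haz} M.~Hazewinkel, ``Moduli and canonical forms for linear dynamical
systems II: The topological case,'' \emph{Math. Systems Theory}, vol.~10, 1977.

\bibitem{SE} N.~E.~Steenrod and D.~B.~A.~Epstein, \emph{Cohomology Operations},
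Princeton Univ. Press, 1962.

\bibitem{MS} J.~W.~Milnor and J.~D.~Stasheff, \emph{Characteristic Classes},
Princeton Univ. Press, 1974.

\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error
probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.},
vol.~65, 2002.

\end{thebibliography}

\end{document}
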